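# Minimax Bandwidth Selection for Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the minimax rate for estimating the bandwidth that minimizes the conditional weighted mean integrated square error of local linear regression. The regression function lies in a Sobolev ball of known order $s>5/2$ and has weighted curvature bounded away from zero. The design density is positive and Hölder of order $\alpha\in(0,1)$, and the errors have four moments and may be heteroscedastic. The weight is supported inside the design interval, and both the weight and the kernel satisfy mild regularity conditions. The minimax relative error is of order $n^{-1/2}$ if and only if the weight has a square integrable second derivative, $s\ge17/4$, $\alpha s\ge5/2$ and $4s+5\alpha\ge20$. An explicit selector attains the minimax rate in every regime without knowledge of $\alpha$. The lower bound holds even when the design density is known.

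*Key words and phrases.* Bandwidth selection, design density, local linear regression, minimax rate, quadratic functional.

*Abbreviated title:* Minimax bandwidth selection.

## 1 Introduction

The accuracy of a local linear fit depends on its bandwidth. A natural target is the bandwidth $h_{OPT}$ that minimizes the weighted mean integrated square error (MISE) given the design points. It depends on the unknown regression function, so it has to be estimated, and selectors are compared by their relative error.

For kernel density estimation, Hall et al. (1991) attain relative error $n^{-1/2}$ with about $4.25$ derivatives. Hall and Marron (1991) show that this rate cannot be improved, and Fan and Marron (1992) find the best constant. The number $4.25$ is the threshold of Bickel and Ritov (1988) for estimating an integrated squared second derivative. For regression with regular fixed designs, root-$n$ selectors are given by Chiu (1991), Härdle, Hall and Marron (1992), Neumann (1995), who allows heteroscedastic errors, and Heiler and Feng (1998).

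For local linear regression with random design, Ruppert, Sheather and Wand (1995) study plug-in rules with slower rates. Fan and Gijbels (1995) substitute pilot estimates into the exact conditional bias and variance. Following that idea, Huang and Fan (1996, Theorem 3) state the rate $n^{-1/2}$ when the regression function has five derivatives, the design density has two, and the variance is constant. Their theorem also assumes that certain functionals can be estimated at prescribed rates, a problem studied in Huang and Fan (1999). The later paper of Fan and Huang (1999) obtains the rates $n^{-2/7}$ and $n^{-2/5}$ with cubic and quintic pilots.

In this paper we replace these sufficient conditions by the exact minimax rate, under Conditions (A) of Section 3. The rate depends on the Sobolev order $s>5/2$ of the regression function, the Hölder order $\alpha$ of the design density, and the smoothness of the weight $w$. It is $n^{-1/2}$ exactly when

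$$w\in H^2,\qquad s\ge 17/4,\qquad \alpha s\ge 5/2,\qquad 4s+5\alpha\ge 20. \tag{1.1}$$

Thus for $s=5$ and a smooth weight, half a derivative of the design density is both sufficient and necessary. With the indicator of an interval as weight, no finite $s$ gives the root-$n$ rate.

The last two conditions in (1.1) appear to be new. An unknown rough design is known to make functionals harder to estimate; see Aronow and Lopatto (2026). The effect found here is different, since it persists when the design density is known. A rough design makes the target $h_{OPT}$ itself a less regular functional of the regression curve.

Section 2 sets up the local linear fit. Section 3 expands its conditional bias under a rough design and locates $h_{OPT}$. Section 4 presents the selector and the main theorem, and Section 5 gives examples. All proofs are in the Appendix.

## 2 Local linear fitting

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$ and

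$$Y=m(X)+\sigma(X)\varepsilon,\qquad E(\varepsilon|X)=0,\quad E(\varepsilon^2|X)=1. \tag{2.1}$$

For a kernel $K$ and a bandwidth $h$, put $S_{n,j}=\sum_i(X_i-x)^jK((X_i-x)/h)$. The local linear estimator is

$$\hat m_h(x)=\sum_i\ell_i(x,h)Y_i,\qquad \ell_i(x,h)=\frac{S_{n,2}-(X_i-x)S_{n,1}}{S_{n,0}S_{n,2}-S_{n,1}^2}\,K\Big(\frac{X_i-x}{h}\Big).$$

These weights reproduce affine functions. Write $\mu_j=\int u^jK(u)du$ and $\nu_0=\int K^2$.

Throughout, $\|\cdot\|$ is the norm of $L^2[0,1]$ and $\|\cdot\|_s$ is the Sobolev norm of order $s$ for 1-periodic functions. The space of real trigonometric polynomials of degree at most $U$ is $\mathcal T_U$, and $P_U$ is the orthogonal projection onto it.

## 3 Asymptotic expansion

For a given weight $w$, the conditional MISE is

$$M(h)=E\Big\{\int(\hat m_h-m)^2w\;\Big|\;X_1,\dots,X_n\Big\}.$$

Put $\theta=\int (m'')^2w$, $V=\int\sigma^2w/f$ and $\lambda=\log f$.

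**Conditions (A):**

**(A1)** $\|m\|_{H^s[0,1]}\le L$ with $s>5/2$, and $\theta\ge1/L$.

**(A2)** $|\lambda(x)-\lambda(y)|\le L|x-y|^\alpha$ on $[0,1]$, with $0<\alpha<1$.

**(A3)** $h_{OPT}$ minimizes $M$ over $[n^{-p_2},n^{-p_1}]$, where $0<p_1<1/5<p_2<1$.

**(A4)** $K$ is a symmetric probability density supported in $[-1,1]$. It is Lipschitz on $\mathbb R$, and $K'$ has bounded variation.

**(A5)** $1/L\le\sigma\le L$, the function $\sigma$ has a prescribed modulus of continuity, and $E(\varepsilon^4|X)\le L$.

**(A6)** $w\ge0$ has bounded variation, positive integral and support in $[a,b]\subset(0,1)$. For some $\beta\in[1/2,2]$, $\|(P_Uw)''\|\asymp U^{2-\beta}$ as $U\to\infty$.

Condition (A4) covers the Epanechnikov, triangular, biweight and tricube kernels. In (A6), $\beta=2$ is equivalent to $w\in H^2$. Piecewise smooth weights are treated in Example 3.

We fix $K$, $w$ and the constants above, with $L>\max\{3,\|x^2\|_{H^s[0,1]},1/(4\int w)\}$. Let $\mathcal P$ be the class of laws (2.1) satisfying (A1), (A2) and (A5). Unless a law is fixed, all constants and order symbols are uniform over $\mathcal P$, and $n$ is large.

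Let $F$ be the law of $X$ and $F_n$ the empirical law. Let $E_n$ be the event that

$$|F_n(B)-F(B)|\le\{F(B)/n\}^{1/2}\log n+(\log n)^2/n\quad\text{for all intervals }B.$$

Bernstein's inequality for the $O(n^2)$ intervals whose endpoints are quantiles of order $j/n$, together with monotonicity, gives $P(E_n^c)=O(n^{-1})$. All quantities below are well defined on $E_n$. Elsewhere, an undefined bandwidth is set to $n^{-1/5}$.

We use the scale $h=\eta e^t$ with $\eta=n^{-1/5}$, and a dot denotes $\partial/\partial t$. Let $t^*$ minimize

$$M_\infty(t)=\tfrac14\mu_2^2\theta e^{4t}+\nu_0Ve^{-t}.$$

Fix $A$, depending only on $L,K,w$, such that $|t^*|\le A-1$ on $\mathcal P$, and put $I=[-A,A]$. Define

$$b_tv(x)=\eta^{-2}\Big\{\sum_i\ell_i(x,\eta e^t)v(X_i)-v(x)\Big\},$$

$$q_t(g,v)=\frac{\partial}{\partial t}\int (b_tg)(b_tv)\,w,\qquad \omega_i(t)=n^{4/5}\frac{\partial}{\partial t}\int\ell_i^2(x,\eta e^t)w(x)dx .$$

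These can be computed from the design, and exactly

$$\Psi(t):=n^{4/5}\frac{\partial}{\partial t}M(\eta e^t)=q_t(m,m)+\sum_i\omega_i(t)\sigma^2(X_i). \tag{3.1}$$

We now expand $b_t$ without differentiating $f$. The local variables $u,y,z$ range over $[-e^A,e^A]$. Let $K_t(u)=e^{-t}K(e^{-t}u)$. Let $p(u,z)=|u-z|$ if $z$ lies between $0$ and $u$, and $p(u,z)=0$ otherwise. Put

$$G_t(z)=\int p(u,z)K_t(u)du,$$

$$\Gamma_t(y,z)=K_t(y)\Big\{p(y,z)-G_t(z)-\frac{y}{\mu_2e^{2t}}\int u\,p(u,z)K_t(u)du\Big\}.$$

Both kernels and their $t$-derivatives are bounded. Since $\int p(u,z)dz=u^2/2$,

$$\int G_t=\tfrac12\mu_2e^{2t},\qquad \int\Gamma_t\,dy=\int y\Gamma_t\,dy=0,\qquad \iint\tfrac12y^2\Gamma_t=\tfrac14(\mu_4-\mu_2^2)e^{4t}>0. \tag{3.2}$$

Finally let $\Delta_x(u)=\lambda(x+\eta u)-\lambda(x)$, $d=\sup_{x\in[a,b]}\|\Delta_x\|_\infty=O(\eta^\alpha)$, and $\zeta=n^{-2/5}\log n$.

**Theorem 1** *Under Conditions (A), on $E_n$, uniformly in $x\in[a,b]$, $t\in I$ and $v\in C^2[0,1]$,*

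$$b_tv(x)=b_t^0v(x)+b_t^1v(x)+b_t^2v(x)+O(d^3+\zeta)\int|v''(x+\eta z)|dz,$$

*where*

$$\begin{aligned}
b_t^0v(x)&=\int G_t(z)v''(x+\eta z)dz,\\
b_t^1v(x)&=\iint\Gamma_t(y,z)\lambda(x+\eta y)v''(x+\eta z)\,dy\,dz,\\
b_t^2v(x)&=\int G_t^{(2)}(z;\Delta_x)v''(x+\eta z)dz .
\end{aligned}$$

*Here $G_t^{(2)}(z;\Delta)$ and its $t$-derivative are nonrandom quadratic forms in $\Delta$, bounded by $C\|\Delta\|_\infty^2$. The expansion holds with the same remainder bound after differentiation in $t$.*

Put $q_t^j(g,v)=\frac{\partial}{\partial t}\sum_{i=0}^j\int(b_t^ig)(b_t^{j-i}v)w$. Theorem 1 and the Cauchy–Schwarz inequality give

$$q_t(g,v)=\sum_{j=0}^2q_t^j(g,v)+O(d^3+\zeta)\|g''\|\|v''\|,\qquad |q_t^j(g,v)|\le Cd^j\|g''\|\|v''\|. \tag{3.3}$$

For smooth $f$, the terms $b^1$ and $b^2$ produce the contributions of $\lambda''$ and $(\lambda')^2$ to the $h^4$ term of the bias; compare Huang and Fan (1996, Theorem 1). For rough $f$, the square matters. If $\lambda$ oscillates on the scale of $h$ with a slowly varying amplitude, then $(\lambda')^2$ has a slowly varying part that integration in $x$ does not remove. This is the source of the condition $\alpha s\ge5/2$.

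**Theorem 2** *Under Conditions (A), on $E_n$, both the supremum norm and the Lipschitz constant of $\Psi-\dot M_\infty$ on $I$ are $o(1)$. The bandwidth $h_{OPT}$ is unique and equals $\eta e^{t_0}$, where $t_0=t^*+o(1)$ is the only zero of $\Psi$ in $I$. Moreover,*

$$0<c\le\Psi(t)/(t-t_0)\le C,\qquad t\in I,\ t\ne t_0. \tag{3.4}$$

## 4 A bandwidth selector

As in Fan and Gijbels (1995), we substitute pilot estimates into an exact expression, here (3.1). We use two pilot resolutions. The coarser one controls the quadratic part of the estimation error. The finer one controls the linear part, which a rough design or weight enlarges. Set

$$S=\lfloor n^{2/(4s+1)}\rfloor\ \le\ T=\lfloor n^{1/(2s)}\rfloor\ \le\ N=\lfloor n^{1/5}\rfloor .$$

Fix $\chi\in C_c^\infty(0,1)$ equal to one near $[a,b]$.

**STEP 1:** Fit $\chi(X_i)Y_i$ by least squares over $\mathcal T_N$. Write the fit as $\tilde m=\sum_i\chi(X_i)Y_i\phi_i$, where the $\phi_i\in\mathcal T_N$ depend only on the design. Let $\hat\xi_i$ be the residuals.

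**STEP 2:** With

$$B_t(g,v)=q_t(P_Sg,P_Tv)+q_t(P_Tg,P_Sv)-q_t(P_Sg,P_Sv),$$

compute

$$\hat\Psi(t)=B_t(\tilde m,\tilde m)+\sum_i\{\omega_i(t)-B_t(\phi_i,\phi_i)\}\hat\xi_i^2 .$$

**STEP 3:** Take $\hat h=\eta e^{\hat t}$, where $\hat t=-A+\mathrm{Leb}\{t\in I:\hat\Psi(t)<0\}$.

Removing diagonal terms is a familiar device for quadratic functionals (Hall and Marron (1987)), as is projection on an orthogonal series (Laurent (1996)). Step 3 returns the root of $\hat\Psi$ when $\hat\Psi$ crosses zero once, from below. This way of inverting a function is used by Dette, Neumeyer and Pilz (2006).

Define $\rho_n=r_1+r_2+r_3+r_4$, where

$$r_1=n^{-\frac{4(s-2)}{4s+1}},\qquad r_2=n^{-\frac{s+\beta-2}{2s}},\qquad r_3=n^{-\frac{2\alpha}5-\frac{s-2}{2s}},$$

$$r_4=\begin{cases}n^{-(s+\alpha-2)/5},&s+\alpha<4,\\ n^{-2/5}(\log n)^{1/2},&s+\alpha=4,\\ n^{-2/5-(s+\alpha-4)/(2s)},&s+\alpha>4.\end{cases}$$

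The term $r_1$ is the Bickel–Ritov rate. The term $r_2\ge n^{-1/2}$ comes from the weight, $r_3$ from $b^2$, and $r_4$ from $b^1$.

**Theorem 3** *Under Conditions (A), there are constants $c,C>0$ such that the following hold for all large $n$.*

*(a) The selector above satisfies*

$$\sup_{\mathcal P}E\min\{1,|\hat h/h_{OPT}-1|\}\le C\rho_n .$$

*(b) Every selector $\tilde h$ satisfies*

$$\sup_{\mathcal P}E\min\{1,|\tilde h/h_{OPT}-1|\}\ge c\rho_n .$$

*Part (b) remains true if $\sigma\equiv1$, the errors are standard normal and independent of $X$, and $\tilde h$ may depend on $f$. The minimax rate is $n^{-1/2}$ if and only if (1.1) holds.*

When the inequalities in (1.1) are strict, the selector has a normal limit.

**Theorem 4** *Assume Conditions (A) with $w\in H^2$, $s>17/4$, $\alpha s>5/2$ and $4s+5\alpha>20$. For each fixed law in $\mathcal P$,*

$$\sqrt n\Big(\frac{\hat h}{h_{OPT}}-1\Big)\xrightarrow{d}N(0,\tau^2),\qquad n\Big(\frac{M(\hat h)}{M(h_{OPT})}-1\Big)\xrightarrow{d}2\tau^2\chi_1^2,$$

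*where*

$$\tau^2=\frac1{25}E\bigg\{\frac{w(X)\sigma^2(X)(\varepsilon^2-1)}{Vf^2(X)}-\frac{2(wm'')''(X)\sigma(X)\varepsilon}{\theta f(X)}\bigg\}^2 .$$

These results weaken the assumptions of Huang and Fan (1996) on the smoothness of $m$ and $f$ and on the variance, and they need no hypothesis about pilot estimators. In return, we ask for four error moments, a weight as in (A6), and a Lipschitz kernel, which excludes the uniform kernel. The selector uses $s$ and the search interval $I$, but not $\alpha$ or $f$. Adaptation to $s$ and the range $s\le5/2$ are not treated.

## 5 Examples

**Example 1** Let $s=5$ and $w\in H^2$. The minimax rate is $n^{-1/2}$ for $\alpha\ge1/2$, and $n^{-(3+4\alpha)/10}$ for $\alpha<1/2$.

**Example 2** Let $\alpha\ge3/5$. Then $r_3+r_4=O(r_1+n^{-1/2})$. For $s\ge17/4$ this is immediate. For $5/2<s<17/4$, comparing exponents at $\alpha=3/5$ reduces it to

$$52s^2-237s+50\le0,\qquad 20s^2-123s+193>0,\qquad 4s^2-21s+17\le0,$$

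all of which hold there. The minimax rate is therefore $r_1+r_2$. The lower bounds for these two terms use only the uniform design, so further smoothness of $f$ gains nothing. The value $3/5$ cannot be lowered when $s=17/4$ and $w\in H^2$.

**Example 3** Let $w$ consist of finitely many pieces, each $C^2$ up to its endpoints. Integrating by parts twice in its Fourier coefficients gives three cases:

- $\beta=1/2$ if $w$ has a jump;
- $\beta=3/2$ if $w$ is continuous and $w'$ has a jump;
- $\beta=2$ otherwise.

For the unweighted MISE over $[a,b]$ we get $r_2=n^{-1/2+3/(4s)}$. With $s=5$ and $\alpha\ge3/5$, the minimax rate is then $n^{-7/20}$.

## 6 Appendix

We work on $E_n$, and bounds are uniform in $t\in I$. We use two standard facts about a periodic function of bounded variation (Zygmund (1959)): its $k$th Fourier coefficient is $O(1/|k|)$, and its Fourier partial sums are uniformly bounded.

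**Proof of Theorem 1:** Let $\pi_x$ put mass $\{n\eta f(x)\}^{-1}$ at each point $u_i=(X_i-x)/\eta$. If $\psi$ is supported in $[-e^A,e^A]$ and has total variation $O(1)$, integration by parts and the definition of $E_n$ give

$$\int\psi\,d\pi_x=\int\psi(u)e^{\Delta_x(u)}du+O(\zeta). \tag{6.1}$$

Put $\bar\mu_j=\int u^jK_t\,d\pi_x$ and $(c_0,c_1)=(\bar\mu_2,-\bar\mu_1)/(\bar\mu_0\bar\mu_2-\bar\mu_1^2)$. Then

$$\ell_i=\{n\eta f(x)\}^{-1}(c_0+c_1u_i)K_t(u_i). \tag{6.2}$$

By Taylor's formula,

$$R_xv(u):=\eta^{-2}\{v(x+\eta u)-v(x)-\eta uv'(x)\}=\int p(u,z)v''(x+\eta z)dz .$$

Since affine functions are reproduced,

$$b_tv(x)=\int \bar G(z)v''(x+\eta z)dz,\qquad \bar G(z)=\int(c_0+c_1u)K_t(u)p(u,z)\,\pi_x(du).$$

Both $\bar G(z)$ and its $t$-derivative are fixed rational functions of finitely many integrals to which (6.1) applies, by (A4). Here we use the right-continuous version of $K'$; for each $t$ the choice matters only at countably many $x$. The denominators are powers of $\bar\mu_0\bar\mu_2-\bar\mu_1^2=\mu_2e^{2t}+o(1)$.

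We may therefore replace $\pi_x(du)$ by $e^{\Delta_x(u)}du$ at cost $O(\zeta)$, and then expand to second order in $\Delta_x$ at cost $O(d^3)$. The expansion commutes with $\partial/\partial t$, because each integral is analytic in $\Delta_x$ and continuously differentiable in $t$.

To first order, $c_0=1-\int\Delta_xK_t$ and $c_1=-\int u\Delta_xK_t/(\mu_2e^{2t})$. So the terms of $\bar G$ of order zero and one are $G_t(z)$ and $\int\Gamma_t(y,z)\Delta_x(y)dy$. By (3.2), $\Delta_x(y)$ may be replaced by $\lambda(x+\eta y)$. The term of order two defines $G_t^{(2)}$. $\square$

Equations (6.1) and (6.2) also give, uniformly in $i$,

$$n\omega_i(t)=\int2K_t(u)\dot K_t(u)\,(w/f^2)(X_i-\eta u)\,du+o(1)=O(1). \tag{6.3}$$

**Proof of Theorem 2:** Let $W(x,t)$ be the vector with components

$$\bar\mu_j\ \ (j\le2),\qquad y_j=\int u^jK_t\,R_xm\,d\pi_x\ \ (j\le1),\qquad z_j=\int u^jK_t^2\,\frac{\sigma^2(x+\eta u)}{f(x)}\,\pi_x(du)\ \ (j\le2).$$

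By (6.2), $n^{4/5}M(\eta e^t)=\int\Phi(W)w$ with the rational function

$$\Phi=(c_0y_0+c_1y_1)^2+c_0^2z_0+2c_0c_1z_1+c_1^2z_2 .$$

Each component has the form $W_l=\int k_t(u)\psi(x,u)\pi_x(du)$, with $k_t=K_t$ or $K_t^2$. Uniformly, $\psi=\psi^\infty+o(1)$, where $\psi^\infty$ is a power of $u$ times one of $1$, $m''(x)/2$ or $\sigma^2(x)/f(x)$. These functions of $x$ are bounded and equicontinuous over $\mathcal P$, since $s>5/2$.

Let $W_l^\infty=\int k_t\psi^\infty du$, so that $M_\infty=\int\Phi(W^\infty)w$. By (6.1), $W-W^\infty$ and $\dot W-\dot W^\infty$ are uniformly $o(1)$. Write $\Phi_l(x,t)$ and $\Phi_l^\infty(x,t)$ for the partial derivatives of $\Phi$ at $W$ and at $W^\infty$. Then

$$\Psi=\sum_l\int w\,\Phi_l\dot W_l=\dot M_\infty+o(1).$$

Let $D$ denote the increment from $t$ to $t'$. We have

$$D(\Phi_l\dot W_l)=(D\Phi_l)\,\dot W_l(t')+\Phi_l(t)\,D\dot W_l .$$

The chain rule gives $D\Phi_l=D\Phi_l^\infty+o(|t'-t|)$, which handles the first term. For the second, a change of variables gives

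$$\int w\,\Phi_l\,D\dot W_l\,dx=\int D\dot k_t(u)\;\frac1n\sum_i\Big\{\frac{w\,\Phi_l(\cdot,t)\,\psi(\cdot,u)}{f}\Big\}(X_i-\eta u)\,du .$$

The average equals $\int w\Phi_l^\infty\psi^\infty dx+o(1)$, uniformly in $u$ and $t$. To see this, replace $\Phi_l\psi/f$ by the equicontinuous function $\Phi_l^\infty\psi^\infty/f$, approximate that uniformly by step functions, and use $E_n$ and the bounded variation of $w$. By (A4), $\int|D\dot k_t|du\le C|t'-t|$. Hence $D\Psi=D\dot M_\infty+o(|t'-t|)$. Since $\ddot M_\infty\asymp1$ on $I$, the assertions about the zero $t_0$ and (3.4) follow.

Finally, the argument for $W-W^\infty=o(1)$ applies at $t=0$ with $\eta$ replaced by any $h$ in the range (A3). Uniformly over that range, it gives

$$M(h)=\{\tfrac14\mu_2^2\theta h^4+\nu_0V/(nh)\}\{1+o(1)\}.$$

Every minimizer thus has $\log(h/\eta)=t^*+o(1)$, and so equals $\eta e^{t_0}$. $\square$

**Proof of Theorem 3(a):** Since $s>5/2$, we have $\eta T\to0$, $S^5=o(n)$, and $N^{-s}+\zeta T^{2-s}=o(n^{-1/2})$. For each fixed $\epsilon>0$,

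$$r_1\asymp S^{4-2s}\asymp \frac{S^{9/2}}n,\quad r_2\asymp T^{2-s-\beta},\quad r_3\asymp\eta^{2\alpha}T^{2-s},\quad r_4^2\asymp\eta^4\sum_{U\in\mathcal U_\epsilon}U^{2(4-s-\alpha)}, \tag{6.4}$$

where $\mathcal U_\epsilon=\{2^jT: j\ge0,\ 2^jT\le\epsilon/\eta\}$.

For periodic $v$ put $\|v\|_*=\sqrt n\|v\|+\|v\|_s$. Splitting at frequency $T$ gives

$$\|v''\|\le CT^{2-s}\|v\|_*,\qquad \|P_Tv\|_*\le C\sqrt n\|v\|. \tag{6.5}$$

Let $\tilde w=P_Tw$. Summing (A6) over dyadic blocks gives $\|w-\tilde w\|\le CT^{-\beta}$. Let $\tilde q_t^0$ be $q_t^0$ with $w$ replaced by $\tilde w$, and put $R=r_2+r_3+r_4$.

**Lemma 1** *Let $g\in\mathcal T_J$ with $1\le J\le T$, and let $v$ be periodic with $\|v\|_s<\infty$. Then*

$$|q_t(g,v)-\tilde q_t^0(g,v)|\le C\{(\|w-\tilde w\|+\zeta)T^{2-s}+r_3+r_4\}\|g''\|_\infty\|v\|_*, \tag{6.6}$$

$$|q_t(g,v)|\le C\{R\|g''\|_\infty+n^{-1/2}J^2\|g''\|\}\|v\|_* . \tag{6.7}$$

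**Proof:** By (3.3) and (6.5), replacing $q_t$ by $q_t^0+q_t^1$ costs at most $C(r_3+\zeta T^{2-s})\|g''\|\|v\|_*$.

Replace $\lambda$ by the periodic extension of $\chi\lambda$. This leaves $q_t^1$ unchanged and defines $b_t^1$ on the whole circle. Next replace $w$ by $\tilde w$ in $q_t^0+q_t^1$, at cost at most $C\|w-\tilde w\|\|g''\|_\infty\|v''\|$. For (6.6) it remains to bound the resulting form $\tilde q_t^1$.

Suppose first that $v\in\mathcal T_U$ with $U\ge T$. For fixed local variables, the function of $x$ multiplying $\lambda(x+\eta y)$ in $\tilde q_t^1(g,v)$ belongs to $\mathcal T_{3U}$. So we may replace $\lambda$ by

$$\lambda_U(x)=\int_{\mathbb R}\varphi(y)\lambda(x-y/U)dy,$$

where $\varphi$ is a real Schwartz function with $\int_{\mathbb R}\varphi(y)e^{-2\pi iky}dy=1$ for all real $|k|\le3$.

The function $\lambda_U$ has bounded $\alpha$-Hölder constant, and $\|\lambda_U''\|_\infty\le CU^{2-\alpha}$. By (3.2), $\Gamma_t$ and $\dot\Gamma_t$ annihilate affine functions of $y$. Therefore

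$$|\tilde q_t^1(g,v)|\le C\kappa_U\|g''\|_\infty\|v''\|,\qquad \kappa_U=\min(\eta^2U^{2-\alpha},\eta^\alpha).$$

For general $v$, let $v_T=P_Tv$ and $v_U=(P_U-P_{U/2})v$ for $U=2T,4T,\dots$. Then $\sum_UU^{2s-4}\|v_U''\|^2\le C\|v\|_*^2$, while $\sum_U\kappa_U^2U^{4-2s}\le Cr_4^2$ by (6.4). The Cauchy–Schwarz inequality gives (6.6).

For (6.7), note that $\tilde q_t^0(g,v)$ is a sum of two terms of the form

$$\int\tilde wg_1v_1''=\int(\tilde wg_1)''v_1.$$

Here $g_1\in\mathcal T_J$ and $v_1$ are convolutions of $g''$ and $v$ with kernels of bounded $L^1$ norm. Split $\tilde w=P_Jw+(\tilde w-P_Jw)$.

Since $P_Jw$ is uniformly bounded and $g_1P_Jw\in\mathcal T_{2J}$, we have $\|(g_1P_Jw)''\|\le CJ^2\|g''\|$. For the other part, use Leibniz's rule with

$$\|g_1^{(j)}\|_\infty\le CJ^j\|g''\|_\infty,\qquad \|(\tilde w-P_Jw)^{(2-j)}\|\le CJ^{-j}\|\tilde w''\|,\qquad j=0,1,2.$$

The first of these is Bernstein's inequality for trigonometric polynomials. Together,

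$$\|(\tilde wg_1)''\|\le C(J^2\|g''\|+T^{2-\beta}\|g''\|_\infty).$$

Since $\|v_1\|\le Cn^{-1/2}\|v\|_*$, this and (6.6) give (6.7). $\square$

For the rest of part (a), and in the proof of Theorem 4, write $m$ and $\sigma$ for $\chi m$ and $\chi\sigma$. This does not change $\Psi$, and now $m$ is periodic with $\|m\|_s\le C$. Put

$$\xi_i=\sigma(X_i)\varepsilon_i,\qquad \bar m=\sum_im(X_i)\phi_i,\qquad Z=\sum_i\xi_i\phi_i,$$

so that $\tilde m=\bar m+Z$. Let $\|\cdot\|_{F_n}$ be the norm of $L^2(F_n)$, and let $H$ be the hat matrix of Step 1.

**Lemma 2** *The map $y\mapsto\sum_iy_i\phi_i$ from $\mathbb R^n$ to $L^2$ has norm at most $Cn^{-1/2}$. Moreover, $\|\phi_i\|^2\le CN/n^2$ and $\|\bar m-m\|+\|\bar m-m\|_{F_n}\le CN^{-s}$.*

**Proof:** Integration by parts gives

$$\Big|\int gv\,d(F_n-F)\Big|\le Cn^{-1/2}(\log n)(\|g'\|\|v\|+\|g\|\|v'\|). \tag{6.8}$$

On $\mathcal T_N$ the right side is $o(1)\|g\|\|v\|$, so $\|\cdot\|_{F_n}\asymp\|\cdot\|$ there. Least squares is a contraction in $L^2(F_n)$, which proves the first claim. The second follows from

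$$\|\phi_i\|^2\le CH_{ii}/n=C\phi_i(X_i)/n\le CN^{1/2}\|\phi_i\|/n.$$

By (6.8), $m-P_Nm$ is $O(N^{-s})$ in both norms. Its least squares fit is $\bar m-P_Nm$, and the last claim follows. $\square$

Let $E_X$ be expectation given the design. By Lemma 2, a design-measurable linear functional $\Lambda$ on $\mathcal T_N$ satisfies

$$E_X(\Lambda Z)^2\le C\|\Lambda\|^2/n, \tag{6.9}$$

where $\|\Lambda\|$ is its norm with respect to $L^2$. Write $\hat\Psi(t)-\Psi(t)=D_1+\dots+D_5$, where

$$D_1=B_t(\bar m,\bar m)-q_t(m,m),\qquad D_2=2B_t(\bar m,Z),\qquad D_3=\sum_{i\ne j}B_t(\phi_i,\phi_j)\xi_i\xi_j,$$

$$D_4=\sum_i\omega_i\{\xi_i^2-\sigma^2(X_i)\},\qquad D_5=\sum_i\{\omega_i-B_t(\phi_i,\phi_i)\}(\hat\xi_i^2-\xi_i^2).$$

Put $m_1=P_S\bar m$ and $m_2=P_T\bar m$. Lemma 2 gives

$$\|m_1\|_s\le C,\qquad \|(m-m_1)''\|+\|(m-m_2)''\|\le CS^{2-s},\qquad \|m-m_2\|_*\le C .$$

The dyadic block $g$ of $m_1$ at frequency $J$ has $\|g''\|\le CJ^{2-s}$ and $\|g''\|_\infty\le CJ^{5/2-s}$. Over dyadic $J<2S$, we have $\sum J^{5/2-s}\le C$ and $\sum J^{4-s}\le C(1+S^{17/4-s})$. Since $n^{-1/2}S^{17/4-s}\asymp r_1$, summing (6.7) over the blocks yields

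$$|q_t(m_1,v)|\le C\rho_n\|v\|_* . \tag{6.10}$$

*The term $D_1$.* By bilinearity,

$$D_1=-q_t(m-m_1,m-m_1)-2q_t(m_1,m-m_2).$$

Hence $|D_1|\le Cr_1+C\rho_n\|m-m_2\|_*\le C\rho_n$.

*The term $D_2$.* We have

$$D_2=2q_t(m_1,P_TZ)+2q_t(m_2-m_1,P_SZ).$$

By (6.5), (6.9) and (6.10), the first term has conditional root mean square $O(\rho_n)$. By (3.3) and (6.9), that of the second is $O(S^{4-s}n^{-1/2})=O(r_1)$.

*The term $D_3$.* Let $g$ be one of the $2S+1$ orthonormal Fourier basis functions of $\mathcal T_S$. By (6.5) and (6.7), the functional $v\mapsto q_t(g,P_Tv)$ has norm at most $C(\sqrt nRS^2+S^4)$. The squared Hilbert–Schmidt norm of $B_t$ is thus at most $C(nR^2S^5+S^9)$. By Lemma 2,

$$E_XD_3^2\le C\sum_{i,j}B_t(\phi_i,\phi_j)^2\le C(R^2S^5/n+r_1^2).$$

*The term $D_4$.* By (6.3) and (A5), $E_XD_4^2\le C/n$.

*The term $D_5$.* We have $|B_t(\phi_i,\phi_i)|\le CT^4N/n^2\le C/n$. So the coefficients $a_i=\omega_i-B_t(\phi_i,\phi_i)$ are $O(1/n)$. Since $\hat\xi_i=\xi_i+(m-\bar m)(X_i)-(H\xi)_i$,

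$$|D_5|\le2\Big|\sum_i a_i\xi_i(m-\bar m)(X_i)\Big|+2|\xi^\top\mathrm{diag}(a_i)H\xi|+C\|m-\bar m\|_{F_n}^2+Cn^{-1}\xi^\top H\xi .$$

With bounded fourth moments, the root mean square of a quadratic form in $\xi$ is at most a constant times the trace norm of its matrix. As $H$ is a projection of rank $2N+1$,

$$(E_XD_5^2)^{1/2}\le C(n^{-1/2}N^{-s}+N^{-2s}+N/n)=O(n^{-4/5}).$$

Altogether, $E_X\{\hat\Psi(t)-\Psi(t)\}^2\le C\rho_n^2$. Now

$$\hat t-t_0=\int_I\big[1\{\hat\Psi(t)<0\}-1\{t<t_0\}\big]dt . \tag{6.11}$$

By (3.4) and Chebyshev's inequality, the integrand is nonzero with conditional probability at most $\min\{1,C\rho_n^2/(t-t_0)^2\}$. Integrating gives $E_X|\hat t-t_0|\le C\rho_n$. Since $P(E_n^c)=O(n^{-1})$, part (a) follows. $\square$

**Proof of Theorem 3(b):** Take $\sigma\equiv1$, standard normal errors independent of $X$, and $m_0(x)=x^2$. Let $\mathcal R_n$ be the minimax risk with this error law, when the selector may use $f$.

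*Step 1: a two-point bound.* Let $f\propto e^\lambda$ satisfy (A2); the normalizing constant does not affect $q_t^j$. Let $\delta$ be a trigonometric polynomial with $\|\delta\|_*\le C$.

For a small constant $c'>0$, both $m_\pm=m_0\pm c'\delta$ satisfy (A1). The Kullback–Leibler divergence between the two samples is $2nc'^2\int\delta^2f$, so their total variation distance is at most $1/4$ for $c'$ small.

By (3.1), $\Psi_+-\Psi_-=4c'q_t(m_0,\delta)$. Evaluate this at the zero $t_-$ of $\Psi_-$ and apply (3.4) to $\Psi_+$. On $E_n$ this gives $|t_+-t_-|\ge c\inf_t|q_t(m_0,\delta)|$.

A selector cannot be closer than half this distance to both targets. Hence its two error probabilities sum to at least $3/4-P(E_n^c)$. With (3.3) and (6.5),

$$\mathcal R_n\ge c\inf_{t\in I}\Big|\sum_{j=0}^2q_t^j(m_0,\delta)\Big|-C(d^3+\zeta)T^{2-s}. \tag{6.12}$$

Since $m_0''=2$, the first two forms are

$$q_t^0(m_0,\delta)=\int G_t^\circ(z)\int w(x)\delta''(x+\eta z)\,dx\,dz,$$

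$$q_t^1(m_0,\delta)=\iint\Gamma_t^\circ(y,z)\int w(x)\lambda(x+\eta y)\delta''(x+\eta z)\,dx\,dy\,dz, \tag{6.13}$$

with the bounded kernels

$$G_t^\circ=\frac{\partial}{\partial t}(\mu_2e^{2t}G_t),\qquad \Gamma_t^\circ(y,z)=\frac{\partial}{\partial t}\Big\{\mu_2e^{2t}\Gamma_t(y,z)+2G_t(z)\int\Gamma_t(y,z')dz'\Big\}.$$

Splitting $w=\tilde w+(w-\tilde w)$ and integrating by parts shows that

$$|q_t^0(m_0,\delta)|\le C(\|\tilde w''\|\|\delta\|+\|w-\tilde w\|\|\delta''\|)\le Cr_2. \tag{6.14}$$

*Step 2: the rate $r_2$.* Take $\lambda=0$ and $\delta=n^{-1/2}\tilde w''/\|\tilde w''\|$. Then $\|\delta\|_*\le C$, $d=0$, and

$$\int w(x)\delta''(x+\eta z)dx=\int\tilde w''(x)\delta(x+\eta z)dx=n^{-1/2}\|\tilde w''\|\{1+O(\eta T)\}.$$

Also $\int G_t^\circ=2\mu_2^2e^{4t}$. Thus (A6) and (6.12) give $\mathcal R_n\ge cr_2$.

*Step 3: the rate $r_3$.* For a small fixed $\epsilon>0$, let $k=\lfloor\epsilon/\eta\rfloor$ and

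$$\lambda(x)=\eta^\alpha\cos(2\pi Tx)\cos(2\pi kx),\qquad \delta(x)=T^{-s}\cos(4\pi Tx).$$

The Hölder constant of $\lambda$ is $O(\epsilon^\alpha)$, so (A2) holds.

In (6.13), the factor multiplying $w$ has only frequencies of absolute value between $k-3T$ and $k+3T$. Since $w$ has bounded variation and $\alpha<1$,

$$q_t^1(m_0,\delta)=O(\eta^\alpha T^{2-s}/k)=o(r_3).$$

In $q_t^2$, replacing $\delta''(x+\eta z)$ by $\delta''(x)$ costs $O(\eta Tr_3)=o(r_3)$. It turns $b_t^j\delta$ into $\frac12\delta''\,b_t^jm_0$. Hence

$$q_t^2(m_0,\delta)=\tfrac12\int w(x)\delta''(x)\dot Q_t(\Delta_x)dx+o(r_3),$$

where $Q_t(\Delta)$ is the quadratic Taylor term of $\mathcal E_t(\Delta)^2$ at $\Delta=0$, and

$$\mathcal E_t(\Delta)=\frac{\tilde\mu_2^2-\tilde\mu_1\tilde\mu_3}{\tilde\mu_0\tilde\mu_2-\tilde\mu_1^2},\qquad \tilde\mu_j=\int u^jK_t(u)e^{\Delta(u)}du .$$

For the linear function $\Delta(u)=yu$, direct expansion gives

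$$\mathcal E_t=\mu_2e^{2t}-\tfrac12(\mu_4-\mu_2^2)e^{4t}y^2+O(y^4).$$

Thus $\dot Q_t(\Delta)=-6\mu_2(\mu_4-\mu_2^2)e^{6t}y^2$ for this $\Delta$.

In our case, with constants independent of $\epsilon$,

$$\Delta_x(u)=\eta\lambda'(x)u+O(\epsilon^2\eta^\alpha),\qquad \eta\lambda'(x)=-2\pi\epsilon\eta^\alpha\{\cos(2\pi Tx)\sin(2\pi kx)+o(1)\}.$$

Since $\dot Q_t$ is a bounded quadratic form,

$$\dot Q_t(\Delta_x)=-6\mu_2(\mu_4-\mu_2^2)e^{6t}\eta^2\lambda'(x)^2+O(\epsilon^3\eta^{2\alpha}).$$

By the Riemann–Lebesgue lemma,

$$\int w(x)\cos^2(2\pi Tx)\sin^2(2\pi kx)\cos(4\pi Tx)dx\to\tfrac18\int w .$$

Therefore $|q_t^2(m_0,\delta)|\ge\{c\epsilon^2-C\epsilon^3-o(1)\}r_3$. Fix $\epsilon$ small. Then (6.12) and (6.14) give $\mathcal R_n\ge cr_3-Cr_2$. Combined with Step 2, this yields $\mathcal R_n\ge cr_3$.

*Step 4: the rate $r_4$.* Take

$$\lambda(x)=c''\sum_{U\in\mathcal U_\epsilon}U^{-\alpha}\cos(2\pi Ux),\qquad \delta(x)=\sum_{U\in\mathcal U_\epsilon}a_UU^{-s}\cos(2\pi Ux),$$

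where $a_U>0$ is proportional to $U^{4-s-\alpha}$ and $\sum a_U^2=1$. Then $\|\delta\|_*\le C$. Condition (A2) holds for small $c''>0$, because $\sum_UU^{-\alpha}\min(1,U|x-y|)\le C|x-y|^\alpha$.

The kernel $\Gamma_t^\circ$ annihilates affine functions of $y$. So Taylor's formula turns (6.13) into

$$q_t^1(m_0,\delta)=\eta^2\iint\Gamma_t^\sharp(y,z)\int w(x)\lambda''(x+\eta y)\delta''(x+\eta z)\,dx\,dy\,dz,$$

where $\Gamma_t^\sharp(y,z)=\int\Gamma_t^\circ(u,z)p(u,y)du$. This kernel is bounded, and by (3.2) its total mass is $3\mu_2(\mu_4-\mu_2^2)e^{6t}>0$.

For $U,U'\in\mathcal U_\epsilon$, the bounded variation of $w$ gives

$$\int w(x)\cos\{2\pi U(x+\eta y)\}\cos\{2\pi U'(x+\eta z)\}dx=\tfrac12\,1\{U=U'\}\cos\{2\pi U\eta(y-z)\}\int w+O(1/U).$$

The remainders contribute at most

$$C\eta^2\sum_UU^{1-\alpha}\sum_{U'}(U')^{2-s}\le C\eta^{1+\alpha}T^{2-s}\le Cr_3.$$

The cosine on the right is $1+O(\epsilon^2)$. For small fixed $\epsilon$, the diagonal terms therefore contribute at least $c\eta^2\sum_Ua_UU^{4-s-\alpha}\ge cr_4$, by (6.4).

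Since $|q_t^2(m_0,\delta)|\le Cr_3$, we get $\mathcal R_n\ge cr_4-C(r_2+r_3)$. Steps 2 and 3 then give $\mathcal R_n\ge cr_4$.

*Step 5: the rate $r_1$.* We use random signs, as in Bickel and Ritov (1988). Take $\lambda=0$ and a nonzero $\varphi\in C_c^\infty(0,1)$. For $\gamma\in\{-1,1\}^S$ and a small $c'>0$, let

$$\delta_\gamma(x)=c'S^{-s}\sum_{j=0}^{S-1}\gamma_j\varphi(Sx-j).$$

Interpolation between integer orders gives $\|\delta_\gamma\|_s\le Cc'$, so $m_0+\delta_\gamma$ satisfies (A1).

Fix a design in $E_n$. Each of the $S$ cells contains at most $2n/S$ points. The chi-square divergence of the uniform mixture over $\gamma$ from the law under $m_0$ is

$$\prod_j\cosh\Big\{c'^2S^{-2s}\sum_i\varphi^2(SX_i-j)\Big\}-1\le\exp(Cc'^4n^2S^{-4s-1})-1 .$$

For small $c'$, the total variation distance is therefore at most $1/4$.

By Theorem 1 and $\eta S\to0$, uniformly in $\gamma$,

$$q_t(\delta_\gamma,\delta_\gamma)=\mu_2^2e^{4t}\int w(\delta_\gamma'')^2+o(r_1)\ge cr_1 .$$

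Let $t_0$ and $t_\gamma$ be the targets under $m_0$ and $m_0+\delta_\gamma$. Then

$$\Psi_\gamma(t_0)=2q_{t_0}(m_0,\delta_\gamma)+q_{t_0}(\delta_\gamma,\delta_\gamma).$$

The first term is odd in $\gamma$, so it is nonnegative for at least half of the sign vectors. For these, (3.4) gives $|t_\gamma-t_0|\ge2cr_1$, with a new constant $c$.

For any estimate $\tilde t$, consider the event $\{|\tilde t-t_0|<cr_1\}$. On it, $\tilde t$ misses each such $t_\gamma$ by at least $cr_1$. Hence, given the design,

$$P_{m_0}(|\tilde t-t_0|\ge cr_1)+2^{-S}\sum_\gamma P_{m_0+\delta_\gamma}(|\tilde t-t_\gamma|\ge cr_1)\ge\tfrac12-\tfrac14 .$$

Averaging over the design gives $\mathcal R_n\ge cr_1$. This completes the proof that $\mathcal R_n\ge c\rho_n$.

It remains to identify the root-$n$ region. The terms $r_1$, $r_2$ and $r_3$ are $O(n^{-1/2})$ exactly when $s\ge17/4$, $\beta=2$ and $\alpha s\ge5/2$, respectively. For $s\ge17/4$, the term $r_4$ is $O(n^{-1/2})$ exactly when $4s+5\alpha\ge20$. This is (1.1). $\square$

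**Proof of Theorem 4:** Now $\rho_n\asymp n^{-1/2}$, $r_1+r_3+r_4=o(n^{-1/2})$, and $\|w-\tilde w\|=o(T^{-2})$. For fixed $m$,

$$\|m-m_2\|_*\le C\|m-P_Tm\|_s+C\sqrt nN^{-s}\to0.$$

The bounds in the proof of Theorem 3(a) then show that $D_1$, $D_3$, $D_5$ and the second term of $D_2$ have conditional root mean square $o(n^{-1/2})$, uniformly in $t$.

Put $\psi=(wm'')''$. Both $m_1''\to m''$ and $\tilde w\to w$ hold in $H^2$. Multiplication is continuous in $H^2$, and translation is continuous in $H^2$ and in $L^2$. Integrating by parts in $\tilde q_t^0$, and using (3.2), (6.5) and (6.6), we obtain

$$\sup_{t\in I}\ \sup_{\|v\|\le1}\Big|q_t(m_1,P_Tv)-\mu_2^2e^{4t}\int\psi v\Big|\to0 .$$

By (6.9), $D_2=2\mu_2^2e^{4t}\int\psi Z+o_P(n^{-1/2})$.

For a fixed trigonometric polynomial $g$, the normal equations give $\int gZ\,dF_n=n^{-1}\sum_ig(X_i)\xi_i$. By (6.8), the functional $v\mapsto\int\psi v-\int gv\,dF_n$ has norm at most $\|\psi-fg\|+o(1)$ on $\mathcal T_N$. Apply (6.9) and let $g\to\psi/f$ in $L^2$ to get

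$$\int\psi Z=\frac1n\sum_i(\psi/f)(X_i)\xi_i+o_P(n^{-1/2}).$$

Since $w$ is now continuous, (6.3) gives $n\omega_i(t)=-\nu_0e^{-t}(w/f^2)(X_i)+o(1)$, which determines $D_4$.

Let $\kappa=\ddot M_\infty(t^*)=5\mu_2^2\theta e^{4t^*}=5\nu_0Ve^{-t^*}$, and put

$$\Xi_n=\frac1{5\sqrt n}\sum_i\Big[\frac{w(X_i)\{\xi_i^2-\sigma^2(X_i)\}}{Vf^2(X_i)}-\frac{2\psi(X_i)\xi_i}{\theta f(X_i)}\Big].$$

By the central limit theorem, $\Xi_n\to N(0,\tau^2)$ in law. The point $t_0$ depends only on the design. So the preceding expansions and Theorem 2 give, for each fixed real $u$,

$$\sqrt n\,\hat\Psi(t_0+u/\sqrt n)=\kappa(u-\Xi_n)+o_P(1).$$

Substitute $t=t_0+u/\sqrt n$ in (6.11), and compare with

$$\Xi_n=\int_{\mathbb R}\big[1\{u<\Xi_n\}-1\{u<0\}\big]du .$$

For each $u\neq0$, the difference of the two integrands tends to zero in probability. On $E_n$, its expected absolute value is at most $C\min(1,u^{-2})$, by Chebyshev's inequality. Dominated convergence gives $\sqrt n(\hat t-t_0)=\Xi_n+o_P(1)$, which proves the first limit.

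Since $M_\infty(t^*)=\kappa/4$, Theorem 2 also gives

$$M(\hat h)/M(h_{OPT})-1=\{2+o_P(1)\}(\hat t-t_0)^2,$$

and the second limit follows. $\square$
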